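\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\A}{{\cal A}}
\newcommand{\one}{{\bf 1}}
\newcommand{\ee}{{\bf e}}
\newcommand{\tE}{\widetilde E}
\newcommand{\tP}{\widetilde P}
\newcommand{\uX}{\underline X}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf\Large On the value of observing the surplus in the optimal dividend problem for L\'evy processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\large\bf Abstract}
\medskip
Consider a company whose surplus is a spectrally positive L\'evy process with non-monotone paths, and whose dividends are paid at a rate of at most $\alpha$ and discounted at rate $q$. Yin, Wen and Zhao showed that a positive threshold is optimal when an explicit parameter $\rho$ exceeds one. Such a strategy needs the current surplus at every instant. For $\rho>1$ we prove that a manager who sees the surplus with a lag $\delta\in[0,\infty]$ can still earn the fraction $\max\{e^{-q\delta},\rho^{-1/(\rho-1)}\}$ of the optimum, and we construct examples showing that this bound is the best possible for every $\rho$ and $\delta$. In particular, waiting until time $1/q$ and then paying at rate $\alpha$ until ruin earns at least $1/e$ of the optimum in all these models. For an arbitrary L\'evy process, with jumps of both signs, we prove that a suitable fixed starting date earns at least $1/(4e+2)$ of the optimum. This last constant is not claimed to be sharp.

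\medskip
\noindent{\bf Keywords}: Dual model, Threshold strategy, Delayed information, Adaptivity gap, L\'evy process, Wiener--Hopf factorization.

\section{\normalsize INTRODUCTION}

Most solved dividend problems end with a feedback rule: the company pays when its surplus is above some level and retains its income otherwise. How much of the resulting value is due to watching the surplus? Accounts reach a board some time after the events they record, and payment plans are often fixed in advance. The question is natural in the dual model, where income arrives in unpredictable jumps and a fixed plan cannot react to them.

For the dual model driven by a spectrally positive L\'evy process, Bayraktar, Kyprianou and Yamazaki (2013) proved that a barrier strategy is optimal. Yin, Wen and Zhao (2014) bounded the dividend rate by a constant $\alpha$ and proved that a threshold strategy is optimal, with no shape condition on the L\'evy measure. Their solution turns on the number $\rho=\alpha\Phi_1(q)/q$, whose definition is recalled in Section 2. If $\rho\le1$, the company pays at the full rate from the start and never needs to look at its surplus. If $\rho>1$, the threshold is positive. Downward jumps complicate matters: Kyprianou, Loeffen and P\'erez (2012) obtained a threshold for spectrally negative processes with a completely monotone L\'evy density, and gave an example in which no threshold is optimal.

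Several authors have weakened the assumption of instant reaction. Bayraktar and Egami (2010) solved diffusion problems with fixed costs and an implementation delay. Dassios and Wu (2009), Czarna and Palmowski (2014) and, in the dual model, Cheung and Wong (2017) studied barrier strategies with Parisian delays. Avanzi, Tu and Wong (2014) and P\'erez and Yamazaki (2017) allowed payments in the dual model only at Poisson times. In De Angelis (2020) the surplus is observed but its drift is hidden. Eisenberg and Kr\"uhner (2018) estimated the loss caused by a constant payout in a Brownian model with exponential utility. These works compute or estimate values within a given model. We ask for the largest relative loss over all models. This point of view is borrowed from the adaptivity gap of Dean, Goemans and Vondr\'ak (2008) for the stochastic knapsack problem; see Sagnol and Schmidt genannt Waldschmidt (2021) for a version with delays in scheduling. We know of no earlier bound of this kind for dividends.

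Let $V$ be the optimal value and $V_\delta$ the optimal value when the surplus is seen with lag $\delta$, where $\delta=\infty$ means that it is never seen after time zero. We prove that, over all initial surpluses and all spectrally positive models with a given $\rho>1$,
\begin{equation}\label{main}
\inf\frac{V_\delta(x)}{V(x)}=\max\left\{e^{-q\delta},\ \rho^{-1/(\rho-1)}\right\}.
\end{equation}
Thus the threshold strategy of Yin, Wen and Zhao improves on the best fixed payment schedule by a factor of at most $e$, and $e$ cannot be lowered. The term $e^{-q\delta}$ is not a mere consequence of discounting, because a postponed dividend is lost if ruin comes first. Indeed, once downward jumps are allowed, no guarantee above $1/e$ holds for any positive lag. We show that a guarantee nevertheless survives: for every L\'evy process and every ceiling, a fixed schedule earns at least $1/(4e+2)>1/13$ of the optimum. The proof does not require knowing the form of the optimal strategy.

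Section 2 sets up the problem. Section 3 estimates the values of two kinds of strategies that use old information or none. Section 4 proves (\ref{main}) and contains the extremal examples. Section 5 treats jumps of both signs.

\section{\normalsize The model and the optimization problem}

Let $X=\{X_t\}_{t\ge0}$ be a real L\'evy process started at $x>0$, with generator
$$\A f(y)=\frac12\sigma^2f''(y)-cf'(y)+\int\left[f(y+z)-f(y)-zf'(y)\one_{\{|z|<1\}}\right]\Pi(dz).$$
We call $f$ sufficiently smooth if $f\in C^2(\mathbb R)$, or if $f\in C^1(\mathbb R)$ and $X$ has bounded variation. We write $\ee_p$ for an exponential variable of rate $p$ that is independent of everything else.

Fix a ceiling $\alpha>0$ and a discount rate $q>0$. To allow randomization, let $R$ be a uniform variable independent of $X$, and let $({\cal F}_t)$ be the usual filtration generated by $R$ and $X$. A {\it strategy with lag} $\delta\in[0,\infty]$ is a process $\pi=\{l(t)\}_{t\ge0}$ with values in $[0,\alpha]$ such that $l(t)$ is a jointly measurable function of $t$, $R$ and the path of $X$ stopped at time $(t-\delta)^+$. Put
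$$L_t=\int_0^tl(s)ds,\qquad U_t=X_t-L_t,\qquad \tau=\inf\{t\ge0:U_t\le0\},$$
$$J_\pi(x)=E\int_0^\tau e^{-qt}l(t)dt.$$
Ruin thus stops the payments at once, whatever the lag. Let $V_\delta(x)$ be the supremum of $J_\pi(x)$ over strategies with lag $\delta$. Then $V=V_0$ is the usual value function, and $V_\delta$ is nonincreasing in $\delta$. We write $\tau_0=\inf\{t\ge0:X_t\le0\}$, so that $\tau\le\tau_0$.

The {\it deferred strategy} with date $T\ge0$ is $l(t)=\alpha\one_{\{t\ge T\}}$. It has infinite lag. Denote its value by $J_{[T]}$ and put $g=J_{[0]}$. By the Markov property,
\begin{equation}\label{deferred}
J_{[T]}(x)=e^{-qT}E[g(X_T);\,T<\tau_0].
\end{equation}

From here until the end of Section 4, except in Lemma \ref{ver}, $X$ is spectrally positive with non-monotone paths. Then $U_\tau=0$ on $\{\tau<\infty\}$. Let $\Psi(\theta)=\log Ee^{-\theta(X_1-x)}$ for $\theta\ge0$. Let $\Phi$ and $\varphi$ be the positive roots of
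$$\Psi(\Phi)=q,\qquad\Psi(\varphi)+\alpha\varphi=q.$$
The root $\varphi$ is the $\Phi_1(q)$ of Yin, Wen and Zhao (2014). Define
$$\rho=\frac{\alpha\varphi}{q},\qquad\kappa=(\rho-1)q=-\Psi(\varphi).$$
The first passage formula for $X_t-\alpha t$ (Bertoin (1996), Theorem VII.1) gives
\begin{equation}\label{g}
g(y)=\frac\alpha q\left(1-e^{-\varphi y}\right),\qquad y\ge0.
\end{equation}
We shall use repeatedly that $\A$ multiplies the function $e^{-\theta y}$ by $\Psi(\theta)$.

The scale function $W=W^{(q)}$ vanishes on $(-\infty,0)$, is continuous and nonnegative on $[0,\infty)$, and has Laplace transform $1/(\Psi(\theta)-q)$ for $\theta>\Phi$. If $X$ has unbounded variation then $W(0)=0$. For $\theta\ge0$ and $z\in\mathbb R$ put
$$Z_\theta(z)=e^{\theta z}\left(1+(q-\Psi(\theta))\int_0^ze^{-\theta y}W(y)dy\right).$$
We need the two-sided exit identities in the following form (see Ivanovs and Palmowski (2012)). If $\xi$ has the increments of $-X$, starts at $z\in(0,K)$ and first leaves $[0,K]$ at time $S$, then
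\begin{equation}\label{exit}
E\left[e^{-qS}Z_\theta(\xi_S)\right]=Z_\theta(z).
\end{equation}

\section{\normalsize Deferred and delayed dividend strategies}

Throughout this section $\rho>1$. We compare two kinds of strategies with two explicit functions $H$ and $v$. Both functions will be shown in Section 4 to dominate $V$. Put
$$H(y)=\frac{1-e^{-\varphi y}}{\varphi}+\frac{\rho-1}{\varphi}\left(1-e^{-\Phi y}\right),\qquad T^*=\frac{\log\rho}{(\rho-1)q}<\frac1q.$$
Direct calculation gives
\begin{equation}\label{H}
H(0)=0,\qquad H'(y)\ge e^{-\varphi y},\qquad(\A-q)H(y)=-qg(y),\qquad y\ge0.
\end{equation}

\begin{theorem}\label{t31}
For all $T\ge T^*$ and $x>0$ we have $J_{[T]}(x)\ge e^{-qT}H(x)$.
\end{theorem}

\noindent{\bf Proof.} Let $m(t)=Eg(X_{t\wedge\tau_0})$. Since $g(0)=0$, (\ref{deferred}) reads $J_{[T]}(x)=e^{-qT}m(T)$. Dynkin's formula and (\ref{H}) give
$$H(x)=E\int_0^{\tau_0}qe^{-qt}g(X_t)dt=\int_0^\infty qe^{-qt}m(t)dt.$$
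As $\A g(y)=(\alpha\kappa/q)e^{-\varphi y}$, Dynkin's formula also gives
$$m(t)=g(x)+\frac{\alpha\kappa}q\int_0^te^{-\kappa s}w(s)ds,\qquad w(s)=E\left[e^{\kappa s-\varphi X_s};\,s<\tau_0\right].$$
In particular $m$ is nondecreasing. The process $e^{\kappa s-\varphi X_s}$ is a positive martingale, so $w$ is nonincreasing. By Fubini's theorem,
$$m(T^*)-H(x)=\frac{\alpha\kappa}q\int_0^\infty e^{-\kappa s}\left(\one_{\{s\le T^*\}}-e^{-qs}\right)w(s)ds.$$
The factor multiplying $w(s)$ is nonnegative up to $T^*$ and negative afterwards. Its integral is $(1-\rho^{-1})/\kappa-1/(\kappa+q)=0$. We may therefore replace $w(s)$ by $w(s)-w(T^*)$, which makes the integrand nonnegative. Hence $m(T)\ge m(T^*)\ge H(x)$. \hfill$\Box$

\medskip
We turn to finite lags. Let $b>0$ be the unique solution of $\int_0^bZ_\varphi(z)dz=(\rho-1)/\varphi$, and put
\begin{equation}\label{v}
v(y)=\frac\alpha qZ_0(b-y)-\frac1\varphi Z_\varphi(b-y),\qquad y\in\mathbb R.
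\end{equation}
The level $b$ is the optimal threshold of Yin, Wen and Zhao (2014), and for $y>0$ formula (\ref{v}) is their formula (4.2). Our argument uses it for negative $y$ as well.

\begin{lemma}\label{lv}
The function $v$ is sufficiently smooth, increasing and concave on $\mathbb R$, with $v(0)=0$ and $v\le\alpha/q$. The function $e^{\varphi y}v'(y)$ is nonincreasing, $v'(b)=1$, and
\begin{equation}\label{hjb}
(\A-q)v(y)+\alpha\one_{\{y>b\}}(1-v'(y))=0,\qquad y\in\mathbb R.
\end{equation}
\end{lemma}

\noindent{\bf Proof.} Since $q-\Psi(\varphi)=\alpha\varphi$, differentiation yields
$$v'(y)=Z_\varphi(b-y)=e^{\varphi(b-y)}\left(1+\alpha\varphi\int_0^{b-y}e^{-\varphi z}W(z)dz\right).$$
This function is positive, continuous and decreasing, and it is $C^1$ when $W(0)=0$. Also $v(b)=(\rho-1)/\varphi$ and $v(\infty)=\alpha/q$. All assertions except (\ref{hjb}) follow.

For $y>b$ we have $v(y)=\alpha/q-e^{-\varphi(y-b)}/\varphi$, and (\ref{hjb}) is checked by substitution. By (\ref{exit}) with $\xi=b-X$, the process $e^{-qt}v(X_t)$, started in $(b-K,b)$ and stopped on leaving $[b-K,b]$, is a martingale for every $K$. It\^o's formula and the continuity of $\A v$ then give $(\A-q)v=0$ on $(-\infty,b]$. \hfill$\Box$

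\medskip
Let $N$ be the unique strong solution of
$$dN_t=dX_t-l^*(t)dt,\qquad l^*(t)=\alpha\one_{\{N_t>b\}},\qquad N_0=x.$$
It exists by the theorem of Kyprianou and Loeffen (2010) on refracted processes, applied to $-X_t+\alpha t$. We do not stop $N$ at zero. For $\delta<\infty$, the {\it delayed threshold strategy} $\pi_\delta$ pays nothing before time $\delta$ and pays at rate $l^*(t-\delta)$ afterwards. It has lag $\delta$.

\begin{theorem}\label{t32}
Let $0\le\delta<\infty$ and $x>0$. If $v'(0)\ge e^{q\delta}$, then $J_{\pi_\delta}(x)\ge e^{-q\delta}v(x)$. If $v'(0)<e^{q\delta}$, then $J_{[0]}(x)\ge e^{-q\delta}v(x)$.
\end{theorem}

\noindent{\bf Proof.} Under $\pi_\delta$ the surplus is $U_t=N_t+C_t$, where
$$C_t=\int_{(t-\delta)^+}^tl^*(s)ds\in[0,\alpha\delta]$$
is the amount still waiting to be paid. Up to the ruin time $\tau$ of $U$ we have $N_t\ge-\alpha\delta$, and $N_\tau=-C_\tau$ if $\tau<\infty$. By (\ref{hjb}) and It\^o's formula, $e^{-qt}v(N_t)+\int_0^te^{-qs}l^*(s)ds$ stopped at $\tau$ is a bounded martingale. Hence
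$$v(x)=E\int_0^\tau e^{-qt}l^*(t)dt+E\left[e^{-q\tau}v(-C_\tau);\,\tau<\infty\right].$$
The part of the integral over $[0,(\tau-\delta)^+]$ has expectation $e^{q\delta}J_{\pi_\delta}(x)$. The remaining part is present only when $\tau<\infty$, and is at most $e^{q\delta}e^{-q\tau}C_\tau$. By concavity, $v(-C_\tau)\le-v'(0)C_\tau$. Therefore
$$v(x)\le e^{q\delta}J_{\pi_\delta}(x)+\left(e^{q\delta}-v'(0)\right)E\left[e^{-q\tau}C_\tau;\,\tau<\infty\right],$$
which proves the first claim. For the second, Lemma \ref{lv} gives $v'(y)\le v'(0)e^{-\varphi y}$ for $y\ge0$. Integrating, we find $v(x)\le v'(0)g(x)/\rho\le e^{q\delta}g(x)$. \hfill$\Box$

\section{\normalsize The sharp lower bound}

We begin with a standard verification argument, in a form that will also serve in Section 5.

\begin{lemma}\label{ver}
{\rm(Verification lemma)} Let $X$ be any L\'evy process. Let $D=[0,\infty)$ if $X$ has no downward jumps, and $D=\mathbb R$ otherwise. Suppose that $f$ is sufficiently smooth, that $f\ge0$ and $f,f'$ are bounded on $D$, and that
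$$(\A-q)f(y)+r(1-f'(y))\le0\qquad\mbox{for all }y>0,\ 0\le r\le\alpha.$$
Then, for every strategy $\pi$ and every bounded stopping time $S\le\tau$,
$$J_\pi(x)\le E\left[\int_0^Se^{-qt}l(t)dt+e^{-qS}f(U_S)\one_{\{S<\tau\}}\right].$$
In particular $V(x)\le f(x)$.
\end{lemma}

\noindent{\bf Proof.} By It\^o's formula, $e^{-qt}f(U_t)+\int_0^te^{-qs}l(s)ds$ stopped at $\tau$ is a bounded supermartingale. Its limit is at least $\int_0^\tau e^{-qs}l(s)ds$. Apply optional stopping on the event $\{S<\tau\}$. \hfill$\Box$

\medskip
If $\rho\le1$, then $g'\le1$ and $(\A-q)g=-\alpha(1-g')$ on $(0,\infty)$. The lemma gives $V=g$, so that $V_\delta=V$ for every $\delta$. The remaining case is our main result.

\begin{theorem}\label{t41}
Fix $\alpha,q>0$, $\rho>1$ and $\delta\in[0,\infty]$, and let
$$\gamma=\max\left\{e^{-q\delta},\ \rho^{-1/(\rho-1)}\right\}=e^{-q\min\{\delta,T^*\}}.$$
{\rm(i)} For every spectrally positive L\'evy process with non-monotone paths and parameter $\rho$, we have $V_\delta(x)\ge\gamma V(x)$ for all $x>0$.

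\noindent{\rm(ii)} For every $\eps>0$ there are a compound Poisson dual model with exponential gains and parameter $\rho$, and an $x>0$, such that $V_\delta(x)<(\gamma+\eps)V(x)$.
\end{theorem}

\begin{corollary}\label{c41}
For every spectrally positive L\'evy process with non-monotone paths and $\rho>1$,
$$J_{[1/q]}(x)\ge e^{-1}V(x),\qquad x>0.$$
The constant $e^{-1}$ cannot be increased, even if this strategy is replaced by the best randomized schedule chosen with knowledge of $x$ and of the law of $X$.
\end{corollary}

\noindent{\bf Proof of Theorem \ref{t41}.} (i) By (\ref{g}) and (\ref{H}), for $y>0$ and $0\le r\le\alpha$,
$$(\A-q)H(y)+r(1-H'(y))\le-(\alpha-r)(1-e^{-\varphi y})\le0.$$
Thus $V\le H$, and Theorem \ref{t31} gives $V_\delta\ge J_{[T^*]}\ge e^{-qT^*}V$. Since $v'\ge1$ below $b$ and $v'\le1$ above $b$, equation (\ref{hjb}) shows that Lemma \ref{ver} also applies to $v$. Thus $V\le v$, and Theorem \ref{t32} gives $V_\delta\ge e^{-q\delta}V$ when $\delta$ is finite.

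(ii) Put $\varphi=\rho q/\alpha$ and $\kappa=(\rho-1)q$. In the $n$th model the initial surplus is $x=1/n$ and expenses run at rate $1/n^2$. Gains are exponential with mean $n$ and arrive at rate
$$\lambda=\lambda_n=\left(\kappa+\frac{\varphi}{n^2}\right)\left(1+\frac1{n\varphi}\right).$$
Then $\Psi(\varphi)=\varphi/n^2-\lambda n\varphi/(1+n\varphi)=-\kappa$. So every model has the prescribed parameter $\rho$, and $\lambda_n\to\kappa$.

Let $\eta$ be the time of the first gain. Without dividends or gains the company survives until time $n$. Paying at the full rate from time $\eta$ therefore shows that
\begin{equation}\label{lowV}
V(x)\ge E\left[e^{-q\eta};\,\eta<n\right]\frac\alpha q\,\frac{n\varphi}{1+n\varphi}\ \longrightarrow\ \frac\alpha q\,\frac{\kappa}{\kappa+q}.
\end{equation}

Now take any strategy $\pi$ with lag $\delta$. Before time $\eta+\delta$ the observed path is a fixed straight line, so $l(t)$ equals a function $l^0(t,R)$. Let
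$$S=\inf\left\{t:\int_0^tl^0(s,R)ds\ge x\right\}\in(0,\infty].$$
This time is independent of $\eta$. At most $x$ is paid before $S\wedge(\eta+\delta)$, and if $\eta>S$ the company is ruined by time $S$. Hence
$$J_\pi(x)\le x+\frac\alpha q\sup_{0\le s\le\infty}F(s),\qquad F(s)=E\left[e^{-q(s\wedge(\eta+\delta))};\,\eta\le s\right].$$
For $s\le\delta$ we have $F(s)=e^{-qs}(1-e^{-\lambda s})$. This expression is largest when $e^{-\lambda s}=q/(\lambda+q)$, so
$$F(s)\le\frac{\lambda}{\lambda+q}\left(1+\frac\lambda q\right)^{-q/\lambda}.$$
For $s>\delta$, splitting according to whether $\eta\le s-\delta$ gives the convex combination
$$F(s)=\left(1-e^{-(\lambda+q)(s-\delta)}\right)\frac{\lambda e^{-q\delta}}{\lambda+q}+e^{-(\lambda+q)(s-\delta)}F(\delta).$$
Consequently
$$V_\delta(x)\le\frac1n+\frac\alpha q\,\frac\lambda{\lambda+q}\max\left\{e^{-q\delta},\left(1+\frac\lambda q\right)^{-q/\lambda}\right\}\ \longrightarrow\ \frac\alpha q\,\frac\kappa{\kappa+q}\,\gamma.$$
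Comparison with (\ref{lowV}) finishes the proof. \hfill$\Box$

\medskip
\noindent{\bf Proof of Corollary \ref{c41}.} Use $V\le H$ and Theorem \ref{t31} with $T=1/q$. Sharpness follows from Theorem \ref{t41}(ii) with $\delta=\infty$, because $\rho^{-1/(\rho-1)}\to e^{-1}$ as $\rho\downarrow1$. \hfill$\Box$

\begin{remark}\rm
The worst-case ratio $V_\infty/V$ equals $1$ for $\rho\le1$. It drops to $1/e$ just above $\rho=1$ and then increases back to $1$ as $\rho\to\infty$. Observation can thus matter most where the threshold has only just become positive. For fixed $\rho>1$, information older than $T^*$ does not improve the worst case at all.
\end{remark}

\begin{remark}\rm
Without a ceiling the date $1/q$ has a short explanation. Suppose that $\mu=E(X_1-x)\in[0,\infty)$, and allow lump sums not exceeding the surplus. Wald's identity and Jensen's inequality bound the value of any strategy by
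$$EL_{\tau\wedge\ee_q}\le EX_{\tau\wedge\ee_q}=x+\mu E(\tau\wedge\ee_q)\le x+\mu E(\tau_0\wedge q^{-1})=EX_{\tau_0\wedge q^{-1}}.$$
So liquidation at time $1/q$ earns at least $1/e$ of the optimal barrier value of Bayraktar, Kyprianou and Yamazaki (2013).
\end{remark}

\section{\normalsize Processes with jumps of both signs}

In this section $X$ is an arbitrary L\'evy process, and $\nu$ is the measure on $(0,\infty)$ that gives the intensity of downward jumps of each size. The explicit formulas of Section 3 are no longer available.

\begin{theorem}\label{t51}
Fix $\alpha,q>0$.

\noindent{\rm(i)} For every L\'evy process there is a date $T\in[0,1/q]$, not depending on $x$, such that
$$J_{[T]}(x)\ge\frac{V(x)}{4e+2},\qquad x>0.$$
{\rm(ii)} For every $\delta\in(0,\infty]$ and $\eps>0$ there are a L\'evy process with jumps of both signs and an $x>0$ such that $V_\delta(x)<(e^{-1}+\eps)V(x)$.
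\end{theorem}

For part (i) we change the monetary unit so that $\alpha=1$. The proof rests on a function $u$ which lies below $g$, while a translate of it lies above $V$. We build it from a ladder height renewal function. Such renewal functions were used in dividend problems, for the purpose of proving convexity, by Kyprianou, Rivero and Song (2010) and Yin, Yuen and Shen (2011).

Let $Y_t=X_t-x-t$, $I=-\inf_{t\le\ee_q}Y_t$ and $G(y)=q^{-1}P(I\le y)$. Paying from the start gives $g(y)\ge G(y-)$ for $y>0$. We use two standard facts from the Wiener--Hopf factorization (Bertoin (1996), Chapter VI; Kyprianou (2006), Chapter 6).

First, the descending ladder height process of $Y$, killed when the ladder time passes $\ee_q$, is a killed subordinator whose last value is $I$. (Weak ladder heights are used if $Y$ is compound Poisson.) Normalize local time so that the killing rate is $q$, and let $d$ be the drift and $\Lambda$ the L\'evy measure. Then
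\begin{equation}\label{wh}
\int_{[0,\infty)}e^{-\theta y}G(dy)=\left(q+d\theta+\int_0^\infty(1-e^{-\theta z})\Lambda(dz)\right)^{-1}.
\end{equation}
If $Y$ is nondecreasing, this holds with $d=0$ and $\Lambda=0$. Each jump of the killed subordinator is caused by its own downward jump of $Y$ before $\ee_q$, of at least the same size. The expected numbers of jumps exceeding $z$ are $\Lambda(z,\infty)/q$ and $\nu(z,\infty)/q$ respectively, so
\begin{equation}\label{tails}
\Lambda(z,\infty)\le\nu(z,\infty),\qquad z>0.
\end{equation}

Second, for any L\'evy process with running infimum $\uX$, the variable $X_{\ee_p}-\uX_{\ee_p}$ is independent of $\uX_{\ee_p}$ and has the law of $\sup_{t\le\ee_p}(X_t-x)$.

Define a measure on $[0,\infty)$ by giving mass $d$ to the origin and density $q+\Lambda(z,\infty)$ to $(0,\infty)$, and call it $Q$. By (\ref{wh}), the convolution $Q*dG$ has Laplace transform $1/\theta$, so it is Lebesgue measure on $[0,\infty)$. Let $Q_1$ be the leftmost unit of mass of $Q$. That is, if $d\ge1$, let $a=0$ and let $Q_1$ be the unit mass at $0$. If $d<1$, choose $a>0$ with $Q[0,a]=1$ and let $Q_1$ be the restriction of $Q$ to $[0,a]$. Put
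$$u(y)=\int G(y-z)Q_1(dz),\qquad y\in\mathbb R.$$
When $a>0$, put also
$$\lambda=\nu[a,\infty),\qquad p=q+\lambda,\qquad\psi(y)=\int_{(0,a)}(z-y)^+\nu(dz)\quad(y>0).$$

\begin{lemma}\label{l51}
{\rm(a)} The function $u$ is bounded, nondecreasing and $1$-Lipschitz. It equals $y^+$ on $(-\infty,a]$, and $u\le g$ on $(0,\infty)$.

\noindent{\rm(b)} The conclusion of Lemma \ref{ver} holds for $f(y)=u(y+a)$.

\noindent{\rm(c)} If $a>0$, then $M_t=e^{\lambda t}u(X_t)\one_{\{t<\tau_0\}}$ is a submartingale and
$$EM_t\ge u(x)+E\int_0^{t\wedge\tau_0}e^{\lambda s}\left(pa\one_{\{X_s<a\}}+\psi(X_s)\right)ds.$$
\end{lemma}

\noindent{\bf Proof.} (a) The function $u$ is the distribution function of $Q_1*dG$. This measure is dominated by Lebesgue measure on $[0,\infty)$ and agrees with it on $[0,a]$. Also $u\le G\le1/q$. Since $u$ is continuous, $u(y)\le G(y-)\le g(y)$.

(b) Let $\chi_\eps$ be a smooth probability density supported in $(0,\eps)$, and write $f_\eps(y)=\int f(y+s)\chi_\eps(s)ds$. Then $G_\eps$ and $u_\eps$ are smooth with bounded derivatives, and $u_\eps\to u$ uniformly.

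The number $G(y)$ is the expected discounted time until $y+Y$ becomes negative. By the strong Markov property, for a bounded stopping time $S$,
$$G(y)\le E\left[\int_0^Se^{-qs}ds+e^{-qS}G(y+Y_S)\right],$$
with equality if $y+Y\ge0$ on $[0,S)$. The same statement holds for $G_\eps$, since $\chi_\eps$ shifts the starting point upwards. Take first $S=t$ and then, for $y>0$, $S=t\wedge\inf\{s:y+Y_s<0\}$. Dynkin's formula, as $t\downarrow0$, shows that $(\A-q)G_\eps\ge G_\eps'-1$ on $\mathbb R$, with equality on $(0,\infty)$. Integrating translates against the probability measure $Q_1$, we obtain
\begin{equation}\label{gen}
(\A-q)u_\eps\ge u_\eps'-1\quad\mbox{on }\mathbb R,\qquad\mbox{with equality on }(a,\infty).
\end{equation}
On $(a,\infty)$ and for $0\le r\le1$, it follows that
$$(\A-q)u_\eps+r(1-u_\eps')=-(1-r)(1-u_\eps')\le0.$$
Apply Lemma \ref{ver} to $u_\eps(\cdot+a)$ and let $\eps\downarrow0$.

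(c) By (\ref{tails}), $Q-Q_1$ has a density bounded by $p\one_{\{z>a\}}$. Hence, for almost every $y>0$,
$$1-u'(y)\le pG(y-a)\le pu(y).$$
Together with (\ref{gen}), this gives
\begin{equation}\label{sub}
(\A+\lambda)u_\eps\ge u_\eps'-1+pu_\eps\ge0\quad\mbox{on }(0,\infty).
\end{equation}
We can say more below $a$. The function $u_\eps'$ is at most $1$, equals $1$ on $[0,a-\eps]$ and vanishes on $(-\infty,-\eps]$. So, for $0<y<a-\eps$,
$$\frac{d}{dy}(\A-q)u_\eps(y)=(\A-q)u_\eps'(y)\le-q-\nu(y+\eps,\infty).$$
By (\ref{gen}), $(\A-q)u_\eps(a-\eps)\ge0$. Integrating from $y$ to $a-\eps$ and adding $pu_\eps(y)$, we get, for $0<y<a$,
\begin{equation}\label{sub2}
\liminf_{\eps\downarrow0}(\A+\lambda)u_\eps(y)\ge py+\int_y^a(q+\nu(s,\infty))ds=pa+\psi(y).
\end{equation}
By (\ref{sub}), $e^{\lambda(t\wedge\tau_0)}u_\eps(X_{t\wedge\tau_0})$ is a submartingale. It converges to $M_t$ uniformly on bounded time intervals, so $M$ is a submartingale too. The stated inequality follows from Dynkin's formula, (\ref{sub}), (\ref{sub2}) and Fatou's lemma, since $\psi=0$ on $[a,\infty)$. \hfill$\Box$

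\medskip
A downward jump may destroy money that another strategy would already have paid out. The next lemma will bound this loss. For $y\ge0$ and $w\in\mathbb R$ put
$$k(y,w)=\left(y-2(y-w)^+\right)^+.$$

\begin{lemma}\label{l52}
For any L\'evy process started at $x>0$ and any $p,z>0$,
$$E\int_0^{\tau_0}e^{-pt}k(X_t-\uX_t,\,z-\uX_t)dt\le2E\int_0^{\tau_0}e^{-pt}(z-X_t)^+dt.$$
\end{lemma}

\noindent{\bf Proof.} Let $\Delta=X_{\ee_p}-\uX_{\ee_p}$, with distribution function $F$. Since $\Delta$ has the law of the supremum of $X-x$ up to $\ee_p$, the strong Markov property gives $1-F(2s)\ge(1-F(s))^2$. Thus $F(2s)\le2F(s)$. For $w>0$ we have $k(y,w)=(2w-y)^+-2(w-y)^+$, so
$$Ek(\Delta,w)=2\int_0^w\left(F(2s)-F(s)\right)ds\le2\int_0^wF(s)ds=2E(w-\Delta)^+.$$
For $w\le0$, both $k(\Delta,w)$ and $(w-\Delta)^+$ vanish. By quasi-left-continuity, the events $\{\ee_p<\tau_0\}$ and $\{\uX_{\ee_p}>0\}$ agree almost surely. Now condition on $\uX_{\ee_p}$, which is independent of $\Delta$, and take $w=z-\uX_{\ee_p}$. \hfill$\Box$

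\medskip
\noindent{\bf Proof of Theorem \ref{t51}.} (i) If $a=0$, Lemma \ref{l51} gives $V\le u\le g$, and we take $T=0$. Suppose that $a>0$. Take $T=1/p$ and put $B=EM_T$. By (\ref{deferred}) and $u\le g$, we have $J_{[T]}(x)\ge B/e$. It suffices to show that
\begin{equation}\label{goal}
V(x)\le(4+2/e)B.
\end{equation}
If $x\ge a$, then $V(x)\le u(x+a)\le u(x)+a\le2u(x)\le2B$. So assume that $x<a$.

{\it Step 1: lower bounds for $B$.} Let $\varsigma$ be the first exit time of $X$ from $(0,a)$, and $\zeta$ the time of its first downward jump of size at least $a$. Then $\varsigma\le\zeta$. Define $\tP$ on ${\cal F}_T$ by the density process $e^{\lambda t}\one_{\{t<\zeta\}}$. Under $\tP$ the process $X$ is a L\'evy process with those jumps removed, and we continue it after $T$ with the same dynamics. Put
$$\beta=a\tP(\varsigma>T),\qquad\Gamma=\tE\int_0^{T\wedge\tau_0}\psi(X_t)dt.$$
Lemma \ref{l51}(c) and $pT=1$ give
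\begin{equation}\label{B1}
B\ge x+\beta+\Gamma.
\end{equation}
For every stopping time $S\le\varsigma\wedge T$, optional stopping gives
\begin{equation}\label{B2}
B\ge EM_S\ge\tE u(X_S).
\end{equation}
By conditioning on $\ee_p$, this also holds with $S\wedge\ee_p$ in place of $S$.

{\it Step 2: an upper bound for any strategy.} Fix $\pi$ and let $S=\varsigma\wedge\tau\wedge T$. If $S=\zeta$, then $X_S\le0$ and so $S=\tau$. Thus $S<\tau$ implies $S<\zeta$. Lemma \ref{l51}(b) and the change of measure yield
\begin{align*}
J_\pi(x)&\le\tE\left[\int_0^Se^{-pt}l(t)dt+e^{-pS}u(U_S+a)\one_{\{S<\tau\}}\right]=\tE\,\Theta,\\
\Theta&=L_{S\wedge\ee_p}+u(U_S+a)\one_{\{S<\tau\wedge\ee_p\}}.
\end{align*}
For $t<S$ we have $L_t<X_t<a$, and hence $L_S\le X_{S-}\le a$. Almost surely one of three cases occurs.

If $\ee_p<S$, then $\Theta=L_{\ee_p}\le X_{\ee_p}=u(X_{\ee_p})$.

If $S<\tau\wedge\ee_p$, the Lipschitz property gives $\Theta=L_S+u(X_S+a-L_S)\le u(X_S)+a$. This is at most $2u(X_S)$ when $X_S\ge a$. Otherwise $S=T<\varsigma\wedge\ee_p$, and $a\tP(T<\varsigma\wedge\ee_p)=\beta/e$.

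If $S=\tau<\ee_p$, then $\Theta=L_\tau\le X_{\tau-}$. When there is no downward jump at $\tau$, this is at most $u(X_\tau)$. When there is one, of size $z$, we have $u(X_\tau)=(X_{\tau-}-z)^+$. Since $\uX_{\tau-}\le x$, the definition of $k$ then gives
$$\Theta\le x+(X_{\tau-}-\uX_{\tau-})\le x+2u(X_\tau)+k(X_{\tau-}-\uX_{\tau-},\,z-\uX_{\tau-}).$$

Bound the last term by the sum of the corresponding terms over all downward jumps up to time $\tau_0\wedge\ee_p$, and let $K$ be the $\tP$-expectation of this sum. The three cases and (\ref{B2}) give
\begin{equation}\label{up}
J_\pi(x)\le x+2B+\beta/e+K.
\end{equation}

{\it Step 3: the estimate of $K$.} The compensation formula and Lemma \ref{l52}, applied under $\tP$, show that
$$K=\int_{(0,a)}\nu(dz)\,\tE\int_0^{\tau_0}e^{-pt}k(X_t-\uX_t,z-\uX_t)dt\le2\tE\int_0^{\tau_0}e^{-pt}\psi(X_t)dt.$$
In the last expectation, times up to $T$ contribute at most $\Gamma$. By the compensation formula again, later times contribute
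$$\tE\left[e^{-p\tau_0}|X_{\tau_0}|;\,T<\tau_0<\infty\right]\le\frac ae\,\tP(\tau_0>T),$$
because downward jumps are now smaller than $a$. On $\{\tau_0>T\}$, either $\varsigma>T$ or $u(X_{\varsigma\wedge T})\ge a$. By (\ref{B2}), $a\tP(\tau_0>T)\le\beta+B$. Thus $K\le2\Gamma+2(\beta+B)/e$, and (\ref{up}) becomes
$$J_\pi(x)\le\left(2+\frac2e\right)B+x+\frac3e\beta+2\Gamma.$$
By (\ref{B1}) the last three terms add up to at most $2B$. This proves (\ref{goal}).

(ii) Choose $q'>q$ with $q'\delta\ge1$. Apply Theorem \ref{t41}(ii) with discount rate $q'$ and with $\rho$ close to $1$. We obtain a dual model $X^0$ and an $x>0$ whose values, at discount rate $q'$, satisfy $V^0_\delta(x)<(e^{-1}+\eps)V^0(x)$. Form $X$ by adding to $X^0$ independent downward jumps of size $h$ at rate $q'-q$, the first of which occurs at time $\zeta$.

Before $\zeta$, a strategy for $X$ acts as a strategy for $X^0$ with the same lag, and conversely. By independence, the expected $q$-discounted dividends paid before $\zeta$ equal the value of that strategy for $X^0$ at discount rate $q'$. The dividends paid after $\zeta$ are worth at most $(\alpha/q)P(X^0_\zeta>h)$. Hence
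$$V(x)\ge V^0(x),\qquad V_\delta(x)\le V_\delta^0(x)+\frac\alpha qP(X^0_\zeta>h),$$
and the claim follows for large $h$. \hfill$\Box$

\begin{remark}\rm
For a spectrally positive process with $\alpha=1$ and $\rho>1$, we have $\Lambda=0$ and $d=1/\rho$. Then $a=1/q-1/\varphi$ is the value at the optimal threshold found by Yin, Wen and Zhao (2014), and $T=1/q$ is the date of Corollary \ref{c41}. In general, losses of size at least $a$ act as extra discounting and bring the date forward.
\end{remark}

\begin{remark}\rm
For each positive lag, Theorem \ref{t51} places the infimum of $V_\delta/V$ over all L\'evy processes between $1/(4e+2)$ and $1/e$. We have not determined its exact value. Without downward jumps, Theorem \ref{t41} shows that the infimum is exactly $e^{-\min\{q\delta,1\}}$, which tends to $1$ as the lag shrinks.
\end{remark}

\section*{\normalsize References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
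\item Avanzi, B., Tu, V. and Wong, B. (2014). On optimal periodic dividend strategies in the dual model with diffusion. {\it Insurance Math. Econom.} 55.
\item Bayraktar, E. and Egami, M. (2010). A unified treatment of dividend payment problems under fixed cost and implementation delays. {\it Math. Methods Oper. Res.} 71. arXiv:math/0703825.
\item Bayraktar, E., Kyprianou, A. E. and Yamazaki, K. (2013). On optimal dividends in the dual model. {\it ASTIN Bull.} 43. arXiv:1211.7365.
\item Bertoin, J. (1996). {\it L\'evy Processes}. Cambridge University Press.
\item Cheung, E. C. K. and Wong, J. T. Y. (2017). On the dual risk model with Parisian implementation delays in dividend payments. {\it European J. Oper. Res.} 257.
\item Czarna, I. and Palmowski, Z. (2014). Dividend problem with Parisian delay for a spectrally negative L\'evy risk process. {\it J. Optim. Theory Appl.} 161. arXiv:1004.3310.
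\item Dassios, A. and Wu, S. (2009). On barrier strategy dividends with Parisian implementation delay for classical surplus processes. {\it Insurance Math. Econom.} 45.
\item Dean, B. C., Goemans, M. X. and Vondr\'ak, J. (2008). Approximating the stochastic knapsack problem: the benefit of adaptivity. {\it Math. Oper. Res.} 33.
\item De Angelis, T. (2020). Optimal dividends with partial information and stopping of a degenerate reflecting diffusion. {\it Finance Stoch.} 24.
\item Eisenberg, J. and Kr\"uhner, P. (2018). Suboptimal control of dividends under exponential utility. arXiv:1809.01983.
\item Ivanovs, J. and Palmowski, Z. (2012). Occupation densities in solving exit problems for Markov additive processes and their reflections. {\it Stochastic Process. Appl.} 122.
\item Kyprianou, A. E. (2006). {\it Introductory Lectures on Fluctuations of L\'evy Processes with Applications}. Springer.
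\item Kyprianou, A. E. and Loeffen, R. L. (2010). Refracted L\'evy processes. {\it Ann. Inst. Henri Poincar\'e Probab. Stat.} 46.
\item Kyprianou, A. E., Loeffen, R. and P\'erez, J.-L. (2012). Optimal control with absolutely continuous strategies for spectrally negative L\'evy processes. {\it J. Appl. Probab.} 49. arXiv:1008.2363.
\item Kyprianou, A. E., Rivero, V. and Song, R. (2010). Convexity and smoothness of scale functions and de Finetti's control problem. {\it J. Theoret. Probab.} 23.
\item P\'erez, J.-L. and Yamazaki, K. (2017). On the optimality of periodic barrier strategies for a spectrally positive L\'evy process. {\it Insurance Math. Econom.} 77.
\item Sagnol, G. and Schmidt genannt Waldschmidt, D. (2021). Restricted adaptivity in stochastic scheduling. arXiv:2106.15393.
\item Yin, C., Wen, Y. and Zhao, Y. (2014). On the optimal dividend problem for a spectrally positive L\'evy process. {\it ASTIN Bull.} 44. arXiv:1302.2231.
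\item Yin, C., Yuen, K. C. and Shen, Y. (2011). Convexity of ruin probability and optimal dividend strategies for a general L\'evy process. arXiv:1101.0449.
\end{list}}

\end{document}
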